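\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Deletion/Substitution Capacity Asymptotics for Small Error Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the binary channel that, independently for each bit, deletes it with probability $p_d$, flips it with probability $p_s$, or delivers it intact. We give a short, self-contained proof of the result of Kazemi and Duman that the capacity is $1-(1+o(1))(H(p_d)+H(p_s))$ as $p=p_d+p_s\to0$. We first cut the input into blocks and fix the numbers of errors in each block. Only blocks with exactly one error need to be analyzed, and for them it is enough to bound the expected longest run of a random word. We then let the numbers of errors be random. The upper bound holds for every fixed positive probability of successful decoding and every ratio of $p_d$ to $p_s$. For $0<p\le1/16$, it exceeds $1-H(p_d)-H(p_s)$ by at most $p(2\log\log(1/p)+5)$. The argument also extends to rare insertions of single uniformly random bits.
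\end{abstract}

\section{Introduction}
A receiver that loses bits without being told where they were lost must recover the alignment as well as the data. The basic model of this situation, in the presence of noise, is the binary channel with independent and identically distributed (i.i.d.) deletions and substitutions. This paper concerns its capacity $C$ when the deletion probability $p_d$ and the substitution probability $p_s$ are both small. Our aim is to reach the leading term of $1-C$ by an elementary route.

The coding theorem for such channels is due to Dobrushin \cite{Dobrushin}, but no formula for $C$ is known. On the achievability side, Gallager \cite{Gallager} showed that the rate loss is, to leading order, at most $H(p_d)+H(p_s)$, where $H$ is the binary entropy function. Diggavi and Grossglauser \cite{DG} gave a random coding proof for the case of deletions alone.

Upper bounds commonly rely on side information \cite{DMP,FD,FDE}. In particular, Fertonani and Duman \cite{FD} reveal the number of deletions in each block of $L$ input bits. They observe that the slope of the resulting bound at $p_d=0$ is set by the channel that deletes exactly one of $L$ bits, and they evaluate that channel numerically for $L\le22$. Morozov and Duman \cite{MD} combine block side information with the quantity $\sum_y\max_xW(y|x)$ to compute finite-length converses for deletion and insertion channels. Recent bounds for deletions alone include \cite{PR,Pap}.

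For $p_s=0$ and $p_d\to0$, the leading term was found by two methods. Kanoria and Montanari \cite{KM10,KM13} reduce to stationary ergodic inputs, control their run-length distributions, and compare the channel with a modified deletion process. This also yields higher-order terms. Kalai, Mitzenmacher and Sudan \cite{KMS} turn a decoder into a guesser of the entire deletion pattern. They count the patterns near a given one, and discard the inputs on which two distant patterns produce the same output. Con, Doron and Ribeiro \cite{CDR} obtain the same leading term for worst-case list decoding by counting runs, but that capacity lies below the Shannon capacity and so does not bound it from above.

The result we reprove is that of Kazemi and Duman \cite[Theorem 3]{KD}, who carry the method of \cite{KMS} over to joint deletion and substitution patterns. With $p_s'=p_s/(1-p_d)$, it reads
\begin{equation}
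C\le1-(1-o(1))\big(H(p_d)+H(p_s')\big),\quad p_d,p_s\to0.
\label{eq:main}
\end{equation}

In this paper, we prove \eqref{eq:main} without comparing any two patterns that contain more than one error. We use the blocks of \cite{FD} and the quantity of \cite{MD}. What we add is to apply that quantity after conditioning on the error counts, to bound it in closed form for one error, and to take $L$ slightly below $1/p$, where $p=p_d+p_s$. Nearly every error is then alone in its block, and each such error costs nearly $\log L\approx\log(1/p)$ bits. No inputs are discarded and no input distribution is analyzed. The only outside tools in the converse are Jensen's inequality and a binomial tail bound. Taking $p_s=0$ recovers the capacity bound of \cite{KMS}.

As for notation, $\log$ is to base $2$ and $\ln$ is to base $e$. For a binary word $y$, we write $r(y)$ for the length of its longest run of equal consecutive bits.

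\section{System Model}
The channel acts on $n$ input bits through an error pattern $A=(A_1,\dots,A_n)$ that is independent of the input. The $A_k$ are i.i.d., and $A_k$ says whether bit $k$ is deleted, flipped or left intact. These outcomes have probabilities $p_d$, $p_s$ and $1-p$. An \emph{error} is a deletion or a flip. The receiver sees the surviving bits in order.

A codebook is a list of $N$ words $x^{(1)},\dots,x^{(N)}$, one of which is chosen uniformly and sent. A decoder succeeds if it returns the index of that word. A randomized decoder is a mixture of deterministic ones, so we consider only the latter. The capacity $C$ is the supremum of the limiting rates $\frac1n\log N$ at which the success probability can tend to $1$ as $n\to\infty$.

\section{Fixing the Numbers of Errors in Each Block}
For a channel $W$ with finite input and output alphabets, let
\begin{equation}
\tau(W)=\sum_y\max_xW(y|x).
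\end{equation}
We begin with three standard properties of $\tau$. The first two appear as Propositions 1 and 2 of \cite{MD}.

\begin{lemma}\label{lem:tau}
(i) With $N$ codewords, any decoder for $W$ succeeds with probability at most $\tau(W)/N$. (ii) For independent channels used in parallel, $\tau(W_1\times W_2)=\tau(W_1)\tau(W_2)$. (iii) $\tau(W)$ is at most the number of inputs of $W$.
\end{lemma}

\begin{IEEEproof}
A decoder $f$ succeeds with probability $\frac1N\sum_yW(y|x^{(f(y))})$, which gives (i). For (ii), maximize $W_1(y_1|x_1)W_2(y_2|x_2)$ over $x_1$ and $x_2$ separately, and sum. For (iii), bound the maximum over $x$ by the sum over $x$.
\end{IEEEproof}

Fix an integer $L\ge2$. Let $W_d$ be the channel on $L$ bits that deletes one uniformly chosen bit, and let $W_s$ be the one that flips one uniformly chosen bit. The next lemma shows that either error costs at least
\begin{equation}
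g_L=\log\frac{L}{\log(2L)}\ \ge0
\end{equation}
bits. It is the only combinatorial step of the converse.

\begin{lemma}\label{lem:one}
Both $\tau(W_d)$ and $\tau(W_s)$ are at most $2^{L-g_L}$.
\end{lemma}

\begin{IEEEproof}
Different flips of a word give different outputs, so $\tau(W_s)=2^L/L$.

Suppose that deleting position $a$ of $x$ and deleting position $b>a$ of $x$ both give $y$. Then $x_k=y_k=x_{k+1}$ for $a\le k<b$, that is,
\begin{equation}
x_a=\dots=x_b=y_a=\dots=y_{b-1}.
\label{eq:run}
\end{equation}
Thus $b-a\le r(y)$, and so $W_d(y|x)\le(1+r(y))/L$ for every $x$.

Let $U$ be a uniform word of length $\ell$. It is constant on a given nonempty interval $I$ of positions with probability $2^{1-|I|}$, and there are $\ell(\ell+1)/2$ such intervals. By Jensen's inequality,
\begin{align}
2^{\E r(U)}\le\E\,2^{r(U)}&\le\sum_I2^{|I|}\Pr[U\text{ is constant on }I]\nonumber\\
&=\ell(\ell+1).
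\label{eq:longest}
\end{align}
With $\ell=L-1$ we get $\E r(U)\le2\log L$, and therefore
\[
\tau(W_d)\le2^{L-1}\,\frac{1+2\log L}{L}\le2^L\,\frac{\log(2L)}{L}.
\]
\end{IEEEproof}

Now cut the $n$ input positions into $\lfloor n/L\rfloor$ consecutive \emph{blocks} of length $L$ and one shorter, possibly empty, remainder. Let $S$ list the number of deletions and the number of flips in each of these pieces. Let $M$ be the number of blocks with exactly one error, which is a function of $S$.

\begin{thm}\label{thm:fixed}
For every codebook of $N$ words of length $n$ and every decoder,
\begin{equation}
\Pr[\text{success}\mid S]\le\frac{2^{\,n-g_LM}}{N}.
\end{equation}
\end{thm}

\begin{IEEEproof}
Condition on $S$. The message is still uniform, and the error patterns of the pieces are still independent. Each piece has a fixed output length, so the received word splits uniquely into the outputs of the pieces. The conditional channel is therefore a product with one factor per piece.

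In a block with exactly one error, the position of that error is uniform. Its factor is thus $W_d$ or $W_s$, and has $\tau\le2^{L-g_L}$ by Lemma~\ref{lem:one}. Any other piece, of length $\ell$ say, has $\tau\le2^\ell$ by Lemma~\ref{lem:tau}(iii). Parts (ii) and (i) of Lemma~\ref{lem:tau} now give the claim.
\end{IEEEproof}

\section{Capacity Under I.I.D. Deletions and Substitutions}
It remains to average over $S$ and to choose $L$. The variable $M$ is binomial, with mean
\begin{equation}
\mu=\lfloor n/L\rfloor\,Lp(1-p)^{L-1}.
\end{equation}

\begin{thm}\label{thm:finite}
If a codebook of $N$ words of length $n$ can be decoded with success probability at least $\delta>0$, then for every integer $L\ge2$,
\begin{equation}
\log N\le n-g_L\Big(\mu-\sqrt{2\mu\ln(2/\delta)}\Big)+\log\frac2\delta.
\end{equation}
\end{thm}

\begin{IEEEproof}
Put $m=\mu-\sqrt{2\mu\ln(2/\delta)}$. The Chernoff bound \cite[Theorem 4.5]{MU} states that $\Pr[M\le(1-\gamma)\mu]\le e^{-\gamma^2\mu/2}$ for $0<\gamma<1$. It gives $\Pr[M<m]\le\delta/2$ when $m>0$, and this is trivial when $m\le0$. By Theorem~\ref{thm:fixed},
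\[
\delta\le\frac\delta2+\frac{2^{\,n-g_Lm}}{N},
\]
which rearranges to the claim.
\end{IEEEproof}

We can now prove \eqref{eq:main} with an explicit error term.

\begin{thm}\label{thm:main}
Let $0<p=p_d+p_s\le1/16$ and $\lambda=\log(1/p)$. Then
\begin{align}
C&\le1-H(p_d)-H(p_s')+p(2\log\lambda+5)\label{eq:add}\\
&\le1-\Big(1-\frac{2\log\lambda+5}{\lambda}\Big)\big(H(p_d)+H(p_s')\big).\label{eq:mult}
\end{align}
The same bounds hold for $\limsup\frac1n\log N$ along any sequence of codes with $n\to\infty$ and success probability bounded away from zero.
\end{thm}

\begin{IEEEproof}
Let $R$ be such a limit superior. Dividing by $n$ in Theorem~\ref{thm:finite}, with $L$ and $\delta$ fixed, gives
\begin{equation}
R\le1-p(1-p)^{L-1}g_L.
\end{equation}
Take $L=\lceil1/(p\lambda)\rceil$. Then $(1-p)^{L-1}\ge1-(L-1)p\ge1-1/\lambda$. Since $\lambda\ge4$, we have $2\le L\le1/(2p)$. Hence $\log(2L)\le\lambda$ and $g_L\ge\lambda-2\log\lambda\ge0$. Multiplying the two estimates,
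\begin{equation}
R\le1-p(\lambda-2\log\lambda-1).
\label{eq:plambda}
\end{equation}

To express this through entropies, let $h$ be the entropy of $A_1$. The chain rule, applied in two ways, gives
\[
h=H(p_d)+(1-p_d)H(p_s')=H(p)+pH(p_d/p).
\]
Since $0\le H\le1$ and $p\lambda\le H(p)\le p(\lambda+2)$, it follows that
\begin{equation}
p\lambda\le H(p_d)+H(p_s')\le p(\lambda+4).
\label{eq:ent}
\end{equation}
The right inequality turns \eqref{eq:plambda} into \eqref{eq:add}, and the left one turns \eqref{eq:add} into \eqref{eq:mult}.
\end{IEEEproof}

\emph{Remark:} Theorems~\ref{thm:fixed} and~\ref{thm:finite} take the place of the two finite-length bounds in \cite{KD}, which we do not rederive. As printed there, those bounds have a correction $\log\alpha$ in which $\alpha$ contains the factor $(2e)^{t-1}$, where $t-1$ is at least three times the logarithm of the number of error patterns. That factor would have to be reduced for the correction to be of lower order. The present proof does not depend on this point.

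A matching lower bound follows from \cite{Gallager}. For completeness we include the usual random coding argument, in the manner of \cite{DG}.

\begin{cor}\label{cor:both}
For $0<p\le1/16$ and $\lambda=\log(1/p)$,
\[
-p_d\le C-\big(1-H(p_d)-H(p_s)\big)\le p(2\log\lambda+5).
\]
In particular, $C=1-(1+o(1))(H(p_d)+H(p_s))$ as $p\to0$, uniformly in the ratio of $p_d$ to $p_s$.
\end{cor}

\begin{IEEEproof}
The upper bound follows from \eqref{eq:add}, since $p_s\le p_s'\le1/2$.

For the lower bound, fix $\eta>0$. Let $T$ be the set of patterns that have probability at least $2^{-n(h+\eta)}$ and at most $n(p_d+\eta)$ deletions. Then $|T|\le2^{n(h+\eta)}$, and $\Pr[A\in T]\to1$ by the law of large numbers. Draw $N$ independent uniform codewords. Decode to the first one that some pattern in $T$ maps to the received word, and arbitrarily if there is none.

A pattern with $q$ deletions maps a uniform word to a given word with probability at most $2^{-(n-q)}$. The codewords not sent are independent of the received word, so the average error probability is at most
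\[
\Pr[A\notin T]+N\,2^{n(h+\eta)}\,2^{-n(1-p_d-\eta)}.
\]
As $\eta$ is arbitrary, $C\ge1-p_d-h$. Subadditivity of entropy gives $h\le H(p_d)+H(p_s)$, which proves the lower bound. The last assertion follows because $H(p_d)+H(p_s)\ge h\ge p\lambda$.
\end{IEEEproof}

\section{Including Insertions}
The authors of \cite{KD} ask for an extension to insertions. We give one for the following model. Independently for each bit, one of four things happens: the bit is deleted (probability $p_d$), it is flipped (probability $p_s$), it is delivered and followed by one extra uniform bit (probability $p_i$), or it is simply delivered. In this section insertions count as errors, $p=p_d+p_s+p_i>0$, and $\lambda=\log(1/p)$.

\begin{thm}
In this model, as $p\to0$, the capacity is
\[
1-H(p_d)-H(p_s)-H(p_i)+O\big(p\log\log(1/p)\big),
\]
with an absolute implied constant.
\end{thm}

\begin{IEEEproof}
Let $W_i$ insert a uniform bit after a uniformly chosen one of $L$ bits. By \eqref{eq:run} with the roles of $x$ and $y$ exchanged, the positions of $y$ whose removal gives $x$ lie in one run of $y$. So $W_i(y|x)\le r(y)/(2L)$, and \eqref{eq:longest} with $\ell=L+1$ gives
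\[
\tau(W_i)\le\frac{2^L}{L}\log\big((L+1)(L+2)\big)\le2^{L-(g_L-1)}.
\]
Let $S$ also list the number of insertions in each piece. The proofs of Theorems~\ref{thm:fixed} and~\ref{thm:finite} then hold with $g_L-1$ in place of $g_L$, provided $g_L\ge1$. This is the case for $L=\lceil1/(p\lambda)\rceil$ and small $p$. As in \eqref{eq:plambda}, the capacity is at most $1-p(\lambda-2\log\lambda-2)$.

For the lower bound, let $A_k$ also record the value of the inserted bit. Its entropy is at most $H(p)+2p$. The random coding argument of Corollary~\ref{cor:both} applies unchanged, so the capacity is at least $1-H(p)-3p$. Finally, concavity gives
\[
H(p)\le H(p_d)+H(p_s)+H(p_i)\le3H(p/3),
\]
and both ends equal $p\lambda+O(p)$.
\end{IEEEproof}

\section{Conclusions}
We have shown that the leading rate loss of the i.i.d. deletion/substitution channel at small error probabilities is already forced by errors that are alone in their blocks. This reduces the converse of \cite{KD} to a bound on the expected longest run of a random word, and the same reduction handles single random insertions. The argument does not identify the term of order $p$, which is known for deletions alone \cite{KM10}.

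\end{document}
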